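\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}

\title{Optimal tail bounds for supermartingales\\ under a third moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Grama and Liu bounded the probability that a supermartingale reaches a
level $x$ while its squared variation is at most $v^2$ and the conditional third
moments of the negative parts of its differences add up to at most $w$. We
determine the supremum of this probability over all supermartingales and all
horizons, up to absolute constant factors, for all $x,v,w>0$. It is a Poisson
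lower tail, interpolated between the integers by the power mean of order $-1/2$.
Sums of i.i.d.\ three-valued variables attain this order. Consequently the
exponent of Fan, Grama and Liu can be improved by a factor between $1$ and $3/2$,
which we compute exactly. The constant $1/3$ in the Bernstein form of their
inequality must be replaced by $2/3$.
\end{abstract}

\section{Introduction}
Let $(\xi_i,\F_i)_{i=1,\dots,n}$ be real supermartingale differences, so that
$\E(\xi_i|\F_{i-1})\le0$. Write $y^-=\max(-y,0)$ and suppose throughout that
$\E(\xi_i^-)^3<\infty$. Put
\[
S_k=\sum_{i=1}^k\xi_i,\qquad [S]_k=\sum_{i=1}^k\xi_i^2,\qquad
W_k=\sum_{i=1}^k\E\big((\xi_i^-)^3|\F_{i-1}\big).
\]
For $x,v,w>0$ we study
\begin{equation}\label{U}
U=U(x,v,w)=\sup\,\PP\Big(S_k\ge x,\ [S]_k\le v^2\text{ and }W_k\le w
\text{ for some }k\in[1,n]\Big),
\end{equation}
where the supremum runs over all $n$ and all such sequences. Fan, Grama and Liu
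\cite[Corollary 2.2]{FGL} proved the following bound.

\medskip\noindent\textbf{Theorem A.} For all $x,v,w>0$,
\begin{equation}\label{A}
U\le\inf_{\lambda>0}\exp\Big\{-\lambda x+\frac12\lambda^2v^2+\frac13\lambda^3w\Big\}.
\end{equation}

Unlike the inequalities of Freedman \cite{F75} and the Bernstein type
inequalities of de la Pe\~na \cite{D99}, this needs neither bounded differences
nor moments of all orders. In \cite{FGL} it is also converted into the Bennett
and Bernstein bounds
\[
B_1(x,\epsilon,v)=\inf_{0<\lambda<1/\epsilon}
\exp\Big\{-\lambda x+\frac{\lambda^2v^2}{2(1-\lambda\epsilon)}\Big\}
\le B_2(x,\epsilon,v)=\exp\Big\{-\frac{x^2}{2(v^2+x\epsilon)}\Big\},
\]
stated there with $\epsilon=w/(3v^2)$. Howard, Ramdas, McAuliffe and Sekhon
\cite{HRMS} later gave a similar third moment bound that is uniform in time and
covers matrices. To our knowledge, the exponent in \eqref{A} has not been
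improved, and no matching lower bound for $U$ is known.

Much more is known for bounded differences. Talagrand \cite{T95} identified a
polynomial factor missing from Hoeffding's inequalities. Bentkus \cite{B04} and
Pinelis \cite{P06} recovered it for martingales, using log-concave hulls of
binomial tails and normal tails. For adapted sums with terms in $[0,1]$,
Storopoli \cite{S26} recently found the exact tails in terms of the compensator,
including at fractional thresholds. These results do not apply to \eqref{U},
where the differences may be unbounded on both sides.

In Theorem \ref{th1} we show that the third moment condition acts like a lower
bound on the differences. If $a$ is the positive root of $xa^2+v^2a=w$, then
\begin{equation}\label{intro}
U\le\Big(1+\frac{ax}{v^2}\Big)^{v^2/a^2}e^{-x/a}.
\end{equation}
This is the bound that \cite[Corollary 2.3]{FGL} gives under the hypothesis
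$\xi_i\ge-a$, which we do not assume. It is always smaller than \eqref{A}.

In Theorem \ref{th2} we bound $U$ from below by means of i.i.d.\ sums. It follows
that the exponent in \eqref{intro} is optimal. It also follows that the Bennett
and Bernstein bounds fail with $\epsilon=w/(3v^2)$, the correct value being
$2w/(3v^2)$. Theorem A itself is not affected.

In Theorem \ref{th3} we prove that our lower bound is also an upper bound, up to
an absolute constant, for all $x,v,w>0$. Thus the order of $U$ is completely
determined, and dependence increases the worst case by a bounded factor at most.
We do not optimize the absolute constants, and the one that our proof gives in
Theorem \ref{th3} is large.

Section \ref{s2} contains the statements and Section \ref{s3} an application.
Sections \ref{s4}--\ref{s6} prove the three theorems in turn, each with its
corollaries.

\section{Main results}\label{s2}
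The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means
$cB\le A\le CB$. Given $x,v,w>0$, set
\[
a=\frac{2w}{v^2+\sqrt{v^4+4wx}},\qquad N=\frac{v^2}{a^2},\qquad
M=\frac{w}{a^3}=N+\frac xa,\qquad r=1-\frac NM\in(0,1).
\]

\begin{theorem}\label{th1}
For all $x,v,w>0$,
\begin{equation}\label{H}
U\le H:=\Big(\frac MN\Big)^Ne^{N-M}
=\exp\Big\{-M\sum_{k=2}^\infty\frac{r^k}{k(k-1)}\Big\}.
\end{equation}
\end{theorem}

The infimum in \eqref{A} is attained at $\lambda=r/a$ and equals
$\exp\{-M(r^2/2+r^3/6)\}$. So Theorem A keeps exactly the first two terms of the
series in \eqref{H}. The ratio of the two exponents lies between $1$ and $3/2$,
and tends to $3/2$ as $r\to1$.

We turn to lower bounds. Let $U_0=U_0(x,v,w)$ be the supremum of
$\PP(S_n\ge x,\ [S]_n\le v^2)$ over all $n$ and all centered i.i.d.\ variables
$\xi_i$ that take at most three values and satisfy $n\E|\xi_1|^3\le w$. Clearly
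$U_0\le U$. Write
\[
\pi_j=e^{-M}\frac{M^j}{j!},\qquad F_j=\pi_0+\dots+\pi_j,\qquad
m=\lfloor N\rfloor,\qquad\delta=m+1-N\in(0,1],
\]
and define
\begin{equation}\label{G}
G=\Big(\delta F_m^{-1/2}+(1-\delta)F_{m+1}^{-1/2}\Big)^{-2}.
\end{equation}
When $N$ is an integer, $G$ is the probability that a Poisson variable of mean
$M$ is at most $N$.

\begin{theorem}\label{th2}
For all $x,v,w>0$, we have $U_0\ge F_m$ and $U_0\ge c\,G$.
\end{theorem}

\begin{corollary}\label{co1}
The exponent in \eqref{H} is optimal: for all $x,v,w>0$,
\[
\lim_{t\to\infty}\frac1t\log U_0(tx,\sqrt t\,v,tw)
=\lim_{t\to\infty}\frac1t\log U(tx,\sqrt t\,v,tw)=\log H.
\]
\end{corollary}

\begin{corollary}\label{co2}
If $b\ge2/3$, then $U\le B_1(x,bw/v^2,v)$ for all $x,v,w>0$. If $0<b<2/3$, then
\[
\sup_{x,v,w>0}\ \frac{U_0(x,v,w)}{B_2(x,bw/v^2,v)}=\infty .
\]
\end{corollary}

The first assertion is what the argument of \cite{FGL} yields once a lost factor
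$2$ is restored. The second shows that this factor cannot be dispensed with.

\medskip\noindent\emph{Example 1.} Take $(x,v^2,w)=(500,1000,1500)$. Then $a=1$,
$N=1000$ and $M=1500$. By Theorem \ref{th2} and Stirling's formula,
\[
U_0\ge\frac{H}{e\sqrt{1000}}>e^{-99},\qquad\text{whereas}\qquad
B_2\Big(x,\frac{w}{3v^2},v\Big)=e^{-100}.
\]

The next theorem shows that no supermartingale does essentially better than the
sums of Theorem \ref{th2}.

\begin{theorem}\label{th3}
For all $x,v,w>0$, we have $U\le C\,G$. Hence $U\asymp U_0\asymp G$.
\end{theorem}

Since $U_0$ is defined with absolute third moments, the order stays the same if
$(\xi_i^-)^3$ is replaced by $|\xi_i|^3$ in $W_k$.

The interpolation in \eqref{G} matters. If $N$ is fixed and not an integer, then
$G$ has order $M^me^{-M}$ as $M\to\infty$. Both $H$ and the log-concave hull
$F_m^\delta F_{m+1}^{1-\delta}$, the analogue of the bound in \cite{B04}, have the
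larger order $M^Ne^{-M}$. On the other hand, $G/F_m\to\infty$ if $m$ is fixed and
$\delta=M^{-1/2}\to0$.

Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{co3}
\emph{(i)} If $N\ge1$, and either $N$ is an integer or $M\le2N$, then
$U\asymp H/(1+r\sqrt N)$.

\emph{(ii)} For all $z,\tau,v>0$,
\begin{equation}\label{gauss}
U(zv,v,\tau v^3)\le C\big(1-\Phi(z)\big)\,e^{\tau z^3/3}.
\end{equation}
If $\tau z^2\le1$, then also
$U_0(zv,v,\tau v^3)\ge c\,(1-\Phi(z))\,e^{\tau z^3/3}$.
\end{corollary}

A cubic correction with coefficient $1/3$ also occurs in Wang's refinement
\cite{W11} of the theorem of Jing, Shao and Wang \cite{JSW} on self-normalized
sums of independent variables. Self-normalized moderate deviations for martingales
are obtained in \cite{FGLS}, when the quadratic characteristic is close to a
constant. The event in \eqref{gauss} is a different one, and no assumption on
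conditional variances is needed for it.

\section{Application to statistical estimation}\label{s3}
Consider the model $X_k=\theta\phi_k+\varepsilon_k$. Assume that $\phi_k$ is
$\F_{k-1}$-measurable with $\E|\phi_k|^3<\infty$, and that the $\varepsilon_k$ are
martingale differences with $\E(|\varepsilon_k|^3|\F_{k-1})\le\mu_3$ for a constant
$\mu_3$. The choice $\phi_k=X_{k-1}$ gives an autoregression. The least-squares
estimator $\theta_n$ satisfies
$(\theta_n-\theta)\sum\phi_k^2=\sum\phi_k\varepsilon_k$. Applying \eqref{gauss} to
$\xi_k=\pm\phi_k\varepsilon_k$ gives, for either sign and all $z,\tau,v>0$,
\[
\PP\Big(\pm(\theta_n-\theta)\sum_{k=1}^n\phi_k^2\ge zv,\ \
\sum_{k=1}^n\phi_k^2\varepsilon_k^2\le v^2,\ \
\mu_3\sum_{k=1}^n|\phi_k|^3\le\tau v^3\Big)
\le C\big(1-\Phi(z)\big)e^{\tau z^3/3}.
\]
For $\tau z^2\le1$, only the constant can be improved uniformly over these models.
This is so already for $\phi_k=1$ and i.i.d.\ noise, by Corollary \ref{co3}.

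\section{Proof of Theorem \ref{th1}}\label{s4}
Dividing the $\xi_i$ by $a$, we assume in all the proofs that
\[
a=1,\qquad x=M-N,\qquad v^2=N,\qquad w=M.
\]
We use Ville's inequality: a nonnegative supermartingale with constant initial
value $Z_0$ reaches a level $A>0$ with probability at most $Z_0/A$.

As in \cite{FGL}, we start from a pointwise inequality. The new point is to make
it tight at $y=-1$ as well as at $y=0$. For $L>0$ put
\begin{equation}\label{par}
\lambda=\frac{3e^L-3-2L}{2e^L-1},\qquad g=\frac{(2L-3)e^L+L+3}{2e^L-1},\qquad
f=\frac{2(\sinh L-L)}{2e^L-1}.
\end{equation}
The numerators have nonnegative Taylor coefficients, with leading terms $L$,
$L^2/2$ and $L^3/3$. So $\lambda,g,f>0$. Substitution shows that
\begin{equation}\label{id}
\lambda+g=L,\qquad 1-\lambda+f=e^{-L},\qquad \lambda-3f=e^{-L}(\lambda+2g).
\end{equation}

\begin{lemma}\label{point}
Let $p(y)=1+\lambda y+f(y^-)^3$. Then $p>0$ on $\mathbf R$ and
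\[
\kappa(y):=\log p(y)-\lambda y+gy^2\ge0 .
\]
The only zeros of $\kappa$ are $0$ and $-1$, and $\kappa''>0$ at both.
\end{lemma}

\begin{proof}
For $u\ge0$ let $\psi(u)=p(-u)e^{\lambda u+gu^2}$. Then
$\psi'(u)=u\,\Theta(u)e^{\lambda u+gu^2}$, where
\begin{equation}\label{Theta}
\Theta(u)=2g-\lambda^2+(3f-2g\lambda)u+\lambda fu^2+2gfu^3 .
\end{equation}
By \eqref{id}, $\psi(0)=\psi(1)=1$ and $\psi'(1)=0$. So $\Theta$ vanishes at $1$
and, by Rolle's theorem, at some $u_0\in(0,1)$. Since $\Theta$ is strictly convex
on $[0,\infty)$, it is positive on $[0,u_0)\cup(1,\infty)$ and negative on
$(u_0,1)$, and $\Theta'(1)>0$. This proves the claims for $y\le0$. It also gives
$\kappa''(0)=2g-\lambda^2=\Theta(0)>0$. For $y>0$ we therefore have
$\log(1+\lambda y)\ge\lambda y-\lambda^2y^2/2>\lambda y-gy^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $\Lambda_k=\sum_{i\le k}\log p(\xi_i)-fW_k$. Since
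$\E(p(\xi_k)|\F_{k-1})\le1+f(W_k-W_{k-1})$, the process $e^{\Lambda_k}$ is a
supermartingale starting from $1$. By \eqref{id}, for every $L>0$,
\begin{equation}\label{corner}
\lambda x-gN-fM=(1-e^{-L})M-LN .
\end{equation}
Take $L=\log(M/N)$, for which the right side equals $-\log H$. Then
\begin{equation}\label{D}
\Lambda_k=-\log H+D_k,\qquad
D_k=\lambda(S_k-x)+g(N-[S]_k)+f(M-W_k)+\sum_{i\le k}\kappa(\xi_i).
\end{equation}
At a time $k$ as in \eqref{U}, every term of $D_k$ is nonnegative. Ville's
inequality gives $U\le H$. The series in \eqref{H} is the expansion of
$r+(1-r)\log(1-r)$.
\end{proof}

From now on $L=\log(M/N)$.

\section{Proof of Theorem \ref{th2} and its corollaries}\label{s5}
\begin{lemma}\label{limit}
Let $b_1,b_2>0$ and $\mu_1,\mu_2\ge0$ satisfy $\sum\mu_ib_i^3\le w$. If
$\Pi_1,\Pi_2$ are independent Poisson variables with means $\mu_1,\mu_2$, then
\[
U_0\ge\PP\Big(\sum b_i(\mu_i-\Pi_i)\ge x,\ \sum b_i^2\Pi_i\le v^2\Big).
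\]
\end{lemma}

\begin{proof}
Fix $s\in(0,1)$ and put $b_i'=sb_i$, $\mu_i'=\mu_i/s^2$ and $d=\sum b_i'\mu_i'$.
Let each of $n$ i.i.d.\ variables equal $d/n-b_i'$ with probability $\mu_i'/n$
for $i=1,2$, and $d/n$ otherwise. They are centered, and
$n\E|\xi_1|^3\to s\sum\mu_ib_i^3<w$. If the first two outcomes occur $k_1$ and
$k_2$ times, then
\[
S_n=d-\sum b_i'k_i\ge\sum b_i(\mu_i-k_i),\qquad
[S]_n\le s^2\sum b_i^2k_i+d^2/n .
\]
The counts converge in law to independent Poisson variables with means $\mu_i'$.
Let $n\to\infty$ and then $s\to1$.
\end{proof}

Put $\rho=(m+1)/M$, so that $\pi_{m+1}=\pi_m/\rho$. From \eqref{G},
\begin{equation}\label{G1}
F_m\le G\le F_m\min\{1+1/\rho,\ \delta^{-2}\}.
\end{equation}
If $\rho\le1/2$, then $\pi_j\le F_j\le2\pi_j$ for $j\le m+1$. Also
$\max(\delta,\sqrt\rho)\le\delta+(1-\delta)\sqrt\rho\le\delta+\sqrt\rho$. Hence
\begin{equation}\label{G2}
G\asymp\frac{\pi_m}{\rho+\delta^2}\qquad\text{when }\rho\le1/2 .
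\end{equation}

\begin{proof}[Proof of Theorem \ref{th2}]
Lemma \ref{limit} with $b_1=1$, $\mu_1=M$ and $\mu_2=0$ gives $U_0\ge F_m$. By
\eqref{G1}, it remains to treat the case $\rho\le1/2$, $\delta\le1/8$. Here we make
room for one more jump, slightly smaller than the others. Set
\[
t_2=\frac1{4(\rho+\delta^2)},\qquad t_1=M+\frac\delta2-t_2,\qquad
\gamma=\frac{\delta\,(2t_2-1/2)}{t_1}.
\]
Since $1/4\le t_2\le M/(4m+4)$, we have $t_1\ge M(1-1/(4m+4))$ and
$0\le\gamma\le\delta/(m+1)$. Take
\[
b_1^2=1+\gamma,\qquad b_2^2=1-2\delta,\qquad\mu_i=t_i/b_i .
\]
Then $\sum\mu_ib_i^3=t_1+t_2+t_1\gamma-2\delta t_2=M$ and $mb_1^2+b_2^2\le N$. From
$b_i\le(1+b_i^2)/2$ we get $mb_1+b_2\le N+\delta/2$, and so
$t_1+t_2-mb_1-b_2\ge x$. Thus the event in Lemma \ref{limit} contains
$\{\Pi_1=m,\Pi_2=1\}$.

As $(1+z)^{-1/2}\le1-z/2+z^2$ for $z\ge-1/4$,
\[
\mu_1+\mu_2\le M+\tfrac34\delta+t_1\gamma^2+4t_2\delta^2
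\le M+\tfrac34\delta+6t_2\delta^2\le M+2 .
\]
Moreover $\mu_2\ge t_2$ and $\mu_1\ge t_1(1-\gamma/2)\ge M(1-1/(2m+2))$, so that
$\mu_1^m\ge M^m/2$. Therefore
\[
U_0\ge e^{-\mu_1-\mu_2}\,\frac{\mu_1^m\mu_2}{m!}\ge\frac{\pi_m}{8e^2(\rho+\delta^2)},
\]
and \eqref{G2} completes the proof.
\end{proof}

\begin{lemma}\label{poi}
If $N\ge1$, then $F_m\ge c\,e^{-L}H/(1+L\sqrt N)$.
\end{lemma}

\begin{proof}
On $[m,N]$ the function $t\log(eM/t)$ has derivative at most $L+\log2$. Together
with $m!\le e\sqrt m\,(m/e)^m$, this gives $\pi_m\ge e^{-L}H/(2e\sqrt N)$. For
integers $0\le i\le\min(\sqrt N/2,1/L)$,
\[
\pi_{m-i}/\pi_m\ge e^{-Li}(1-i/N)^i\ge3/(4e).
\]
There are at least $\sqrt N/(2+L\sqrt N)$ such integers.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
Passing to $(tx,\sqrt t\,v,tw)$ preserves $a$ and $L$, and replaces $N,H$ by
$tN,H^t$. Apply Theorems \ref{th1} and \ref{th2} and Lemma \ref{poi}.
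\end{proof}

\begin{proof}[Proof of Corollary \ref{co2}]
If $\epsilon\ge2w/(3v^2)$ and $0<\lambda<1/\epsilon$, then
\[
\frac12\lambda^2v^2+\frac13\lambda^3w\le\frac12\lambda^2v^2(1+\lambda\epsilon)
\le\frac{\lambda^2v^2}{2(1-\lambda\epsilon)} .
\]
So the first assertion follows from \eqref{A}. For the second, take
$(x,v^2,w)=(ut,t,(1+u)t)$. By Corollary \ref{co1}, $t^{-1}\log(U_0/B_2)$ tends, as
$t\to\infty$, to
\[
\log(1+u)-u+\frac{u^2}{2(1+bu(1+u))}=\Big(\frac13-\frac b2\Big)u^3+O(u^4).
\]
If $b<2/3$, this is positive for small $u>0$.
\end{proof}

\section{Proof of Theorem \ref{th3} and its corollary}\label{s6}
A missing factor is usually found by a change of measure followed by a
Berry--Esseen bound. For martingales such bounds carry an extra logarithm
\cite{Bo82}. Instead, in the manner of Burkholder's method \cite{Bu84}, we multiply
$e^{\Lambda_k}$ by a function resembling the heat kernel. For $y\in\mathbf R$ and
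$s\ge1$ let
\[
\varphi(y,s)=|y|-s\log\Big(1+\frac{|y|}s\Big)+\frac12\log s+\frac{20}{\sqrt s}.
\]
Then $\varphi_y=y/(s+|y|)\in(-1,1)$ and $\varphi_{yy}=s/(s+|y|)^2\in(0,1]$.

\begin{lemma}\label{step}
Let $|h|\le1/16$, $0\le\eta\le1$, $s-\eta^2\ge1$ and $\theta=\varphi_y(y,s)$. Then
\[
\varphi(y+h,s-\eta^2)-\varphi(y,s)+\log(1-\theta h)\ge-11(|h|-\eta)^2 .
\]
\end{lemma}

\begin{proof}
Put $\mu=(\theta^2-1/s)/2$ and $b=|\theta|^3/12+3s^{-3/2}$. We use the inequalities
$t\le t^3/48+8/3$ and $2t\le t^3/6+8/3$ with $t=|\theta|\sqrt s$.

We have $\varphi_{yy}(y,s)=(1-|\theta|)^2/s$, and $\varphi_{yy}$ is Lipschitz in $y$
with constant $2/s^2$. Taylor's formula gives
\begin{equation}\label{ystep}
\varphi(y+h,s)-\varphi(y,s)+\log(1-\theta h)
\ge-h^2\Big(\mu+\frac{|\theta|}s+\frac1{3s^2}+\frac{|\theta|^3}{16}\Big)
\ge-(\mu+b)h^2 .
\end{equation}
Next let $s'\in[s-\eta^2,s]$ and $\theta'=|\varphi_y(y+h,s')|$. Then
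$\theta'\ge|\theta|-1/s$ and $1/s'\le1/s+2/s^2$. Since
$-t-\log(1-t)\ge t^2/2+t^3/3$ on $[0,1)$,
\begin{align*}
-\varphi_s(y+h,s')&=-\theta'-\log(1-\theta')-\frac1{2s'}+\frac{10}{s'^{3/2}}\\
&\ge\mu+\frac{|\theta|^3}3-\frac{2|\theta|}s+\frac9{s^{3/2}}\ \ge\ \mu+2b .
\end{align*}
Integrate over $s'$ and add \eqref{ystep}. With $d=|h|-\eta$, the left side in the
lemma is at least
\[
(\mu+2b)\eta^2-(\mu+b)h^2=b\eta^2-(\mu+b)(2\eta d+d^2)
\ge-\Big(\frac{\mu^2}b+3\mu+2b\Big)d^2 .
\]
Finally $\mu^2\le(\theta^4+s^{-2})/4\le3b$, $\mu\le1/2$ and $b\le37/12$.
\end{proof}

In the next lemma, $\lambda$ and $f$ need not be given by \eqref{par}.

\begin{lemma}\label{key}
Let $\lambda,f>0$ be such that $p(y)=1+\lambda y+f(y^-)^3$ is positive on
$\mathbf R$. Let $|\alpha|\le\lambda$ and $|\beta|\le f/2$, and suppose that
$h(y)=(\alpha y+\beta(y^-)^3)/p(y)$ satisfies $|h|\le1/16$. Let
$\eta:\mathbf R\to[0,1]$ be measurable and let $T\ge0$. Put
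\begin{gather*}
\Lambda_k=\sum_{i\le k}\log p(\xi_i)-fW_k,\qquad
Y_k=\sum_{i\le k}h(\xi_i)-\beta W_k,\qquad T_k=\sum_{i\le k}\eta(\xi_i)^2,\\
\Sigma_k=\sum_{i\le k}\big(|h(\xi_i)|-\eta(\xi_i)\big)^2,\qquad
\mathcal R_k=|Y_k|+(T-T_k)+11\Sigma_k .
\end{gather*}
Then, for all $A>0$,
\[
\PP\big(T_k\le T\text{ and }e^{\Lambda_k-\mathcal R_k}\ge A\text{ for some }k\big)
\le\frac{e^{20}}{A\sqrt{1+T}} .
\]
\end{lemma}

\begin{proof}
Let $s_k=1+T-T_k$. Define $Z_k=\exp\{\Lambda_k-\varphi(Y_k,s_k)-11\Sigma_k\}$ if
$T_k\le T$, and $Z_k=0$ otherwise. Then $Z_0\le(1+T)^{-1/2}$, and
$Z_k\ge e^{\Lambda_k-\mathcal R_k-20}$ when $T_k\le T$. So it suffices to show that
$Z$ is a supermartingale.

As $T_k$ is nondecreasing, we may work on $\{T_{k-1}\le T\}$. The quantities
\[
\nu=W_k-W_{k-1},\qquad\theta=\varphi_y(Y_{k-1}-\beta\nu,s_{k-1}),\qquad
\psi(t)=e^{-ft-\varphi(Y_{k-1}-\beta t,\,s_{k-1})}
\]
are $\F_{k-1}$-measurable. Lemma \ref{step} gives
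\[
Z_k\le Z_{k-1}\frac{\psi(\nu)}{\psi(0)}\,p(\xi_k)\big(1-\theta h(\xi_k)\big)
=Z_{k-1}\frac{\psi(\nu)}{\psi(0)}
\Big(1+(\lambda-\theta\alpha)\xi_k+(f-\theta\beta)(\xi_k^-)^3\Big).
\]
This also holds when $T_k>T$, because the right side is positive. Since
$\lambda-\theta\alpha\ge0$ and $\psi'(\nu)=-(f-\theta\beta)\psi(\nu)$,
\[
\E(Z_k|\F_{k-1})\le Z_{k-1}\,\frac{\psi(\nu)-\nu\psi'(\nu)}{\psi(0)} .
\]
The last fraction is at most $1$ because $\psi$ is convex. Indeed,
$\psi''/\psi=(f-\beta\varphi_y)^2-\beta^2\varphi_{yy}\ge(f-|\beta|)^2-\beta^2\ge0$.
\end{proof}

We first apply Lemma \ref{key} when $M/N$ is bounded.

\begin{lemma}\label{moderate}
For each $L_0>0$ there is a $K$, depending only on $L_0$, such that
$U\le KH/(1+L\sqrt N)$ whenever $L\le L_0$.
\end{lemma}

\begin{proof}
In this proof all constants may depend on $L_0$, and on nothing else. Take
$\lambda,g,f,p,\kappa$ from Section \ref{s4}. A dot denotes the operator
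$L\,\partial/\partial L$ at fixed $y$. Let $q=\dot p/p$, so that
$\dot\kappa=q-\dot\lambda y+\dot gy^2$, and write $z=Ly$.

\emph{Step 1: pointwise estimates.} We claim that there are $z_0\ge1$ and $K$ with
\begin{equation}\label{est}
|q|\le K,\qquad|\dot\kappa|\le K\kappa,\qquad
(q-z)^2\le K\kappa\ \text{ if }|z|\le z_0,\qquad
z^2\le K\kappa\ \text{ if }|z|>z_0 .
\end{equation}
The functions $\hat\lambda=\lambda/L$, $\hat g=g/L^2$ and $\hat f=f/L^3$ are
analytic and positive on $[0,L_0]$, with values $1,\frac12,\frac13$ at $L=0$. Hence
$\dot\lambda/\lambda$, $\dot g/g$ and $\dot f/f$ are analytic there too, and so
bounded. In the variable $z$,
\[
p=1+\hat\lambda z+\hat f(z^-)^3,\qquad\kappa=\log p-\hat\lambda z+\hat gz^2 .
\]
For $z_0>L_0+1$ large enough and $|z|>z_0$, we have $p\ge1$,
$|z|+(z^-)^3\le Kp$ and $z^2\le K\kappa$. This gives \eqref{est} for $|z|>z_0$.

Now consider the rectangle $-z_0\le z\le0$, $0\le L\le L_0$. At $L=0$, the
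computation \eqref{Theta} with coefficients $1,\frac12,\frac13$ gives
$\Theta(u)=u^2(1+u)/3$. So on this edge $p>0$, $\kappa>0$ for $z<0$, and
$\kappa\sim z^4/12$ as $z\uparrow0$. Thus $\kappa,\dot\kappa,q$ are analytic in
$(z,L)$ on the whole rectangle.

For every $L>0$, $\kappa$ and its $y$-derivative vanish at $y=0$ and $y=-1$. Hence
the same is true of $\dot\kappa$. Also $q=z$ at these two points, because $p(0)=1$
and $p(-1)=e^{-L}$. Consequently
\[
\kappa=z^2(z+L)^2A_1,\qquad\dot\kappa=z^2(z+L)^2A_2,\qquad q-z=z(z+L)A_3 .
\]
The $A_i(z,L)$ are divided differences of analytic functions, so they are
continuous on the rectangle. Moreover $A_1>0$, by Lemma \ref{point} for $L>0$ and
by the preceding paragraph for $L=0$. Compactness gives \eqref{est} on the
rectangle.

For $0\le z\le z_0$ the cubic term of $p$ is absent. This does not change Taylor
expansions at $z=0$ up to order two. Therefore
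$\hat g-\hat\lambda^2/2=L^2A_1(0,L)$, and
\[
|\dot\kappa|\le K(L^2z^2+z^3),\qquad|q-z|\le K(Lz+z^2).
\]
Since $\log(1+t)-t+t^2/2\ge t^3/(3+3t)$ for $t\ge0$, we also have
$L^2z^2+z^3\le K\kappa$. This proves \eqref{est}.

\emph{Step 2: estimates along a path.} For a small $\epsilon>0$, Lemma \ref{key}
applies with
\[
\alpha=\epsilon\dot\lambda,\quad\beta=\epsilon\dot f,\quad h=\epsilon q,\quad
\eta(y)=\epsilon|z|\mathbf 1_{\{|z|\le z_0\}},\quad T=\epsilon^2L^2N .
\]
The derivative of \eqref{corner} in $L$ vanishes at $L=\log(M/N)$, that is,
$\dot\lambda x-\dot gN-\dot fM=0$. So
\[
Y_k/\epsilon=\dot\lambda(S_k-x)+\dot g(N-[S]_k)+\dot f(M-W_k)
+\sum_{i\le k}\dot\kappa(\xi_i).
\]
Let $k$ be a time as in \eqref{U}. Comparing term by term with \eqref{D} gives
$|Y_k|\le K\epsilon D_k$. By \eqref{est} and $L^2\le Kg$, we also have
$0\le T-T_k\le K\epsilon^2D_k$ and $\Sigma_k\le K\epsilon^2D_k$. Fix $\epsilon$ so
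small that $\mathcal R_k\le D_k$. Then $e^{\Lambda_k-\mathcal R_k}\ge1/H$, and
Lemma \ref{key} gives $U\le e^{20}H(1+\epsilon^2L^2N)^{-1/2}$.
\end{proof}

When $M/N$ is large, we must use the fact that the number of differences close to
$-1$ is an integer. Recall that $\rho=(m+1)/M$.

\begin{lemma}\label{large}
There is an absolute $\rho_0\in(0,1/2]$ such that
$U\le C\pi_m/(\rho+\delta^2)$ whenever $\rho\le\rho_0$.
\end{lemma}

\begin{proof}
We shall fix absolute constants $R\ge1$, $\gamma\in(0,1/8]$,
$\epsilon\in(0,1/16]$ and $\rho_0\le1/(4R^2)$, in this order. The numerical
constants $K,K_1$, and those implied by $O(\cdot)$, do not depend on these choices.

\emph{Step 1: two choices of $p$.} Let $p_0(y)=1+\frac32y+\frac12(y^-)^3$, so that
$p_0(-u)=(1-u)^2(1+u/2)$ for $u\ge0$. For $\sigma=\pm\gamma\sqrt\rho$ define
\[
p(y)=p_0(y)+\rho(y^-)^3+\sigma\big(y+(y^-)^3\big),\qquad
\lambda=\tfrac32+\sigma,\qquad f=\tfrac12+\rho+\sigma .
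\]
The term containing $\sigma$ is at most $\frac12(p_0(y)+\rho(y^-)^3)$ in absolute
value. This is immediate for $y\ge-1/2$. For $y=-u\le-1/2$ it follows from
\[
\tfrac12\big(p_0(-u)+\rho u^3\big)\ge\sqrt\rho\,u|u-1|\sqrt{u+u^2/2}
\ge\tfrac12\sqrt\rho\,|u^3-u| .
\]
Hence $p\ge\frac12(p_0+\rho(y^-)^3)>0$, and
\[
q:=1-\frac{p_0}p=\frac{\sigma y+(\rho+\sigma)(y^-)^3}{p}\in[-1,1].
\]
Call $y$ a \emph{unit jump} if $|y+1|\le R\sqrt\rho$. Lemma \ref{key} applies with
$h=\epsilon q$ and $T=\epsilon^2N$, where $\eta(y)=\epsilon|y|$ for unit jumps and
$\eta(y)=0$ otherwise.

\emph{Step 2: pointwise estimates.} Let $\omega(y)=\min\{1,(1+y)^2\}$ for
$y<-1/2$, and $\omega(y)=1$ otherwise. For all $y\ne-1$,
\begin{equation}\label{out}
\log p(y)-\lambda y\ge\log\omega(y)-Ky^2,\qquad|q(y)-\sigma y|+q(y)^2\le Ky^2 .
\end{equation}
For the first bound, use $p\ge1+\lambda y\ge3/16$ if $y\ge-1/2$, and
$p\ge(1+y)^2/2$ otherwise. For the second, use $p\ge1/8$ if $|y|\le1/2$, and
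$|q|\le1$ otherwise.

Write a unit jump as $y=-u$, with $u=1+\sqrt\rho\,t\in[1/2,3/2]$ and $|t|\le R$.
Then $\log p(y)-\lambda y=\log\rho+\lambda+\chi(t)$, where
\[
\chi(t)=\log\big(t^2(1+u/2)+u^3\pm\gamma tu(u+1)\big)+\lambda\sqrt\rho\,t .
\]
We have $\chi(0)=0$ and $\chi'(0)=\pm2\gamma+(3+\lambda)\sqrt\rho$. As
$(\gamma,\rho)\to(0,0)$, $\chi$ converges in $C^2[-R,R]$ to $\log(1+\frac32t^2)$.
This limit is at least $2c_1t^2$ on $[-R,R]$, for some $c_1=c_1(R)>0$. Taking
$\gamma$ and then $\rho_0$ small enough, we obtain
\begin{equation}\label{in1}
\chi(t)\ge\chi'(0)\,t+c_1t^2,\qquad\pm\chi'(0)\ge\gamma .
\end{equation}
For unit jumps we also have $p\ge\rho/16$ and $p_0\le2\rho t^2$. As $|q|\le1$, it
follows that
\begin{equation}\label{in2}
0\le1-q\le Kt^2,\qquad(|q|-u)^2\le Kt^2 .
\end{equation}

\emph{Step 3: estimates along a path.} Let $k$ be a time as in \eqref{U}. Let $J$
be the set of $i\le k$ for which $\xi_i$ is a unit jump, and write
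$\xi_i=-1-\sqrt\rho\,t_i$ for $i\in J$. Put
\[
j=|J|,\quad\Delta=\sqrt\rho\sum_{i\in J}t_i,\quad Q=\sum_{i\in J}t_i^2,\quad
V=N-j-2\Delta,\quad D=(S_k-x)+(M-W_k).
\]
None of these depends on $\sigma$. Below, $i\notin J$ ranges over the remaining
indices $i\le k$. Since $\sum_{i\in J}\xi_i^2\ge j+2\Delta$,
\[
0\le\sum_{i\notin J}\xi_i^2\le V,\qquad0\le T-T_k\le\epsilon^2V,\qquad
|N-j|\le V+2|\Delta| .
\]
Of the two values of $\sigma$, consider one with $\sigma\Delta\ge0$. We have
$\lambda S_k-fW_k\ge M-m-1-\lambda N+D/4$. Adding \eqref{out} and \eqref{in1} over
the differences gives
\[
\Lambda_k\ge M-m-1+j\log\rho+\sum_{i\notin J}\log\omega(\xi_i)
+\frac{\gamma|\Delta|}{\sqrt\rho}+c_1Q+\frac D4-K(V+|\Delta|).
\]
Similarly, \eqref{out} and \eqref{in2} give $\Sigma_k\le K\epsilon^2(Q+V)$ and
\begin{align*}
Y_k/\epsilon&=\sum_{i\le k}\big(q(\xi_i)-\sigma\xi_i\big)+\sigma S_k-(\rho+\sigma)W_k\\
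&=(1+\sigma)(j-N)-\delta+\sigma\Delta+O(Q+V+D).
\end{align*}
Thus $\mathcal R_k\le K\epsilon(1+V+|\Delta|+Q+D)$. Fix $\epsilon$ with
$K\epsilon\le\min(c_1,1/4)$. For a numerical constant $K_1>0$ we then have
\begin{equation}\label{path}
e^{\Lambda_k-\mathcal R_k}\ge e^{M-m}\rho^j
\exp\Big\{\frac{\gamma|\Delta|}{\sqrt\rho}-K_1(1+V+|\Delta|)\Big\}
\prod_{i\notin J}\omega(\xi_i).
\end{equation}

\emph{Step 4: the product.} Define
\[
\Psi(t)=\rho^{\lfloor t\rfloor}\max\{\rho,(\lfloor t\rfloor+1-t)^2\}.
\]
This function is continuous and nonincreasing, and $\Psi(t+1)=\rho\Psi(t)$. Let
$\ell=\lfloor V\rfloor$. List as $u_1\ge u_2\ge\cdots$ the numbers $-\xi_i>1/2$ with
$i\notin J$. There are at most $4(\ell+1)$ of them, and $u_i^2\le V/i$. Each
satisfies $\omega(-u_i)\ge R^2\rho$. For $i\ge\ell+1$ we also have
$1-u_i\ge(1-u_i^2)/2\ge(i-V)/(2i)$. All these lower bounds are at most $1$, so
\begin{align*}
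\prod_{i\notin J}\omega(\xi_i)
&\ge(R^2\rho)^\ell\,\max\Big\{\rho,\frac{(\ell+1-V)^2}{4(\ell+1)^2}\Big\}
\prod_{i=\ell+2}^{4(\ell+1)}\Big(\frac{i-\ell-1}{2i}\Big)^2\\
&\ge2^{-16(\ell+1)}R^{2\ell}\,\Psi(V).
\end{align*}
Here we used $4(\ell+1)^2\le4^{\ell+1}$ and
$\binom{4(\ell+1)}{\ell+1}\le2^{4(\ell+1)}$. We choose $R^2=2^{16}e^{K_1}$, which is
allowed because $K_1$ does not depend on $R$. Since
$\rho^j\Psi(V)=\Psi(N-2\Delta)$, inequality \eqref{path} yields
\begin{equation}\label{path2}
e^{\Lambda_k-\mathcal R_k}\ge c\,e^{M-m}\,\Psi(N+2|\Delta|)
\exp\Big\{\frac{\gamma|\Delta|}{\sqrt\rho}-K_1|\Delta|\Big\}.
\end{equation}

\emph{Step 5: removing $\Delta$.} Let $b\ge0$. If $t$ and $t+b$ lie in one interval
$[i,i+1]$ with $i$ an integer, then $\Psi(t+b)\ge(1+b/\sqrt\rho)^{-2}\Psi(t)$. In
general, remove the integer part of $b$ and split the remaining interval at an
integer. This gives
\[
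\Psi(t+b)\ge\rho^b(1+b/\sqrt\rho)^{-4}\Psi(t).
\]
Decrease $\rho_0$ so that $K_1+2\log(1/\rho)\le\gamma/(2\sqrt\rho)$ for
$\rho\le\rho_0$. As $\inf_{s\ge0}e^{\gamma s/2}(1+2s)^{-4}>0$, \eqref{path2} implies
\[
e^{\Lambda_k-\mathcal R_k}\ge c\,e^{M-m}\Psi(N)=c\,e^{M-m}\rho^m\max(\rho,\delta^2).
\]
On the event in \eqref{U}, this holds for at least one of the two values of
$\sigma$. Apply Lemma \ref{key} to each value and add. By Stirling's formula,
\[
U\le\frac{C\,e^{m-M}M^m}{(m+1)^{m+1/2}(\rho+\delta^2)}\le\frac{C\,\pi_m}{\rho+\delta^2}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
If $\rho\le\rho_0$, use Lemma \ref{large} and \eqref{G2}. Suppose that
$\rho>\rho_0$. If $N<1$, then $G\ge e^{-M}\ge e^{-1/\rho_0}$, while $U\le1$. If
$N\ge1$, then $L\le\log(2/\rho_0)$, and Lemmas \ref{moderate} and \ref{poi} give
$U\le CF_m\le CG$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co3}]
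(i) If $M\le2N$, then $r\asymp L$, and we apply Lemmas \ref{moderate} and
\ref{poi} together with $U\ge F_m$. If $N$ is an integer and $M\ge2N$, then
$r\ge1/2$ and $G=F_N\asymp\pi_N\asymp H/\sqrt N$.

(ii) Let $u=x/N$. Then $L=\log(1+u)$, $z^2=Nu^2$, $\tau z^3=N(1+u)u^3$ and
$\tau z^2=\sqrt N(1+u)u^2$. Taylor's formula for $\log H=N(\log(1+u)-u)$ gives
\begin{equation}\label{tay}
-\frac7{12}Nu^4\le\log H+\frac{z^2}2-\frac{\tau z^3}3\le-\frac13Nu^4 .
\end{equation}
Recall that $1-\Phi(z)\asymp e^{-z^2/2}/(1+z)$. If $u\le1$, then $L\sqrt N\asymp z$,
and \eqref{gauss} follows from Lemma \ref{moderate}. If $u\ge1$, it follows from
Theorem \ref{th1}, because $e^{-Nu^4/3}\le e^{-z^2/3}\le C/(1+z)$.

Now let $\tau z^2\le1$. If $N\ge1$, then $u\le1$ and $Nu^4\le1$. The lower bound
then follows from Theorem \ref{th2}, Lemma \ref{poi} and \eqref{tay}. If $N<1$,
then $x=Nu\le\max(1,\sqrt Nu^2)=1$, so $M\le2$ and $U_0\ge e^{-2}$. This suffices,
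since $(1-\Phi(z))e^{\tau z^3/3}\le e^{-z^2/2+z/3}\le C$.
\end{proof}

\end{document}
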